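# An Optimal Approximation Algorithm for Nested Lot-Sizing with a Fixed Base Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a cheapest stationary and nested policy in an acyclic production network with constant demand and a fixed base period. Teo and Bertsimas gave a 1.043-approximation. Let $\rho$ be the integrality gap of a linear relaxation whose variables are distributions of order intervals. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time $(\rho+\varepsilon)$-approximation. Assuming the Unique Games Conjecture, every ratio below $\rho$ is NP-hard to achieve. We prove $1.008<\rho<1.02$, and give a simple algorithm with ratio below 1.02.

## 1 Introduction

Consider a set $N$ of products with constant demand rates. An acyclic network has an arc $(i,j)\in A$ whenever product $i$ is used to make product $j$. A stationary policy orders product $i$ once every $T_i$ time units. Its long-run average cost for that product is $f_i(T_i)=K_i/T_i+H_iT_i$, where $K_i$ is the ordering cost and $H_i$ is the echelon holding coefficient. The policy is nested if every order for $i$ coincides with an order for each successor of $i$.

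In the fixed base period model, all intervals are multiples of a given period, which we take as the unit of time. With $\mathbb N=\{1,2,\dots\}$, the problem is

$$
(P_{NS})\qquad Z=\inf\Big\{G(T)=\sum_{i\in N}f_i(T_i)\;:\;T\in\mathbb N^N,\ \ T_j\mid T_i\ \text{ for all }(i,j)\in A\Big\}.
$$

We call a feasible $T$ a *policy*. Inputs have rational coefficients $K_i\ge0$ and $H_i>0$. Zero holding coefficients are allowed in auxiliary instances.

Earlier algorithms start from a convex relaxation in which $T_j\mid T_i$ is weakened to $T_j\le T_i$. They give the following guarantees.

1. Power-of-two policies achieve $3/(2\sqrt2)\approx1.061$. If the base period may be chosen freely, they achieve $1/(\sqrt2\ln2)\approx1.0201$ (Roundy [10, 11], Maxwell and Muckstadt [6]).
2. Teo and Bertsimas [14, Theorem 6] strengthen the relaxation and round at random to intervals $2^a$ or $3\cdot2^a$. They achieve 1.043 for $(P_{NS})$, the best published ratio that we know for general networks.

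The journal version [15] also compares stationary with dynamic policies in joint replenishment. For the continuous-time joint replenishment problem, a different model, Segev [12, 13] has obtained approximation schemes.

We use a relaxation that retains divisibility. For finitely supported distributions on $\mathbb N$, write $\nu\preceq\nu'$ if there are random variables $X\sim\nu$ and $X'\sim\nu'$ with $X\mid X'$ always. This is a partial order. A *fractional solution* is a family $\mu=(\mu_i)$ that is feasible for

$$
(P_{LP})\qquad \inf\ G(\mu)=\sum_{i\in N}\mathbb E_{X\sim\mu_i}f_i(X)\qquad\text{subject to }\ \mu_j\preceq\mu_i\ \text{ for all }(i,j)\in A .
$$

When the supports are restricted to a finite set, this is a linear program with one coupling for each arc. Define

$$
\rho=\sup Z/G(\mu),
$$

where the supremum is over all acyclic networks, all nonnegative coefficients, and all fractional solutions of positive cost.

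Our contributions are as follows. Approximation ratios are measured against $Z$, the cost of the best stationary and nested policy.

1. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(\rho+\varepsilon)$-approximation algorithm for $(P_{NS})$ (Theorem 7).
2. Assuming the Unique Games Conjecture [3], it is NP-hard to achieve any ratio below $\rho$, even on two-level networks (Theorem 9). A proof of the conjecture has been announced in [8]. Our other results do not use it.
3. We prove $359/356\le\rho\le1.01999$ (Theorems 2 and 3). The upper bound comes with an algorithm that solves just two linear programs. Its ratio, with the base period fixed, is below the classical ratio for a free base period.
4. The constant $\rho$ is computable to any accuracy (Corollary 10). We do not find a closed form for it.

Several of our tools come from earlier work. Dependent rounding with a nonuniform threshold is taken from [14]. Kumar, Manokaran, Tulsiani and Vishnoi [5] proved that a linear relaxation is optimal, under the same conjecture, for strict monotone constraint satisfaction over a fixed finite alphabet. We follow their plan of rounding by discretization and enumeration (see also [9]), and their use of Mossel's theorem [7] for hardness. Our choice of a cheap scale at which to cut the instance is the shifting technique of [2]. Intervals are also separated by scale in [12].

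The main difficulty is that our alphabet is unbounded, and a long interval must be a multiple of the short intervals of all its successors. We show that the instance can nevertheless be cut, at negligible cost, into a short part with a bounded alphabet and a long part. We then show that the long part can be rounded with a loss smaller than $\rho$.

## 2 Randomized rounding and divisibility

A map $\phi$ between sets of positive integers is *monotone* if $n\mid n'$ implies $\phi(n)\mid\phi(n')$. Such a map sends policies to policies and fractional solutions to fractional solutions. A random map has *loss at most $c$ at $n$* if

$$\mathbb E[\phi(n)/n]\le c\quad\text{and}\quad \mathbb E[n/\phi(n)]\le c.$$

In that case $\mathbb E f_i(\phi(n))\le cf_i(n)$.

### 2.1 Rounding without loss

Put $c_{-1}=c_0=1$ and $c_b=5\cdot3^{b-1}$ for $b\ge1$, and let

$$D_3=\{2^a3^b:a,b\ge0\},\qquad D_5=\{2^ac_b:a,b\ge0\}.$$

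In each set, the odd parts form a chain under divisibility.

> **Algorithm A.** Let $\mu$ be a fractional solution supported on $D\in\{D_3,D_5\}$. Draw $U$ uniformly from $(0,1)$. For $X\sim\mu_i$, let $T_i$ be the product of the $U$-quantile of the power-of-two part of $X$ and the $(1-U)$-quantile of its odd part.

**Lemma 1.** *Algorithm A returns a policy with values in $D$ and expected cost at most $G(\mu)$. A cheapest policy with values in $D$ can be found in polynomial time.*

**Proof.** If $\mu_j\preceq\mu_i$, then each of the two quantiles for $j$ is at most the corresponding quantile for $i$. Within a chain, "at most" means "divides", so $T$ is a policy.

Among all couplings of two positive random variables, the oppositely ordered coupling minimizes the expected product [1, Chapter X]. Apply this to the two parts of $X$, and then to their reciprocals. We get $\mathbb ET_i\le\mathbb EX$ and $\mathbb E[1/T_i]\le\mathbb E[1/X]$.

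A cheapest policy with values in $D$ has no interval above $G(1,\dots,1)/\min_iH_i$. Only polynomially many elements of $D$ lie below this bound. Solve $(P_{LP})$ on these elements, and try one value of $U$ between each two consecutive breakpoints of the quantile functions. ∎

### 2.2 A 1.02-approximation algorithm

> **Algorithm B.** Find a cheapest policy with values in $D_3$ and a cheapest policy with values in $D_5$. Return the better one.

The set $D_3$ alone would not suffice: for the single product $f(T)=24/T+T$ it loses a factor $50/49>1.02$.

**Theorem 2.** *For every fractional solution $\mu$, some policy with values in $D_3$ or in $D_5$ costs at most $1.01999\,G(\mu)$. Hence $\rho\le1.01999$, and Algorithm B costs at most $1.01999\,Z$.*

We first introduce some notation. Let $w(2)=(1,0)$ and $w(3)=(0,1)$. For a prime $p\ge5$, put $k=2+\lfloor\log_2(p/5)\rfloor$, and let $w(p)=(x,y)$ solve

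$$x+y=k,\qquad 2^x3^y=p.$$

Both coordinates are positive, because $2^k<p<3^k$. The inequality $w(p)\ge w(5)$ is equivalent to $2^{k-2}\le p/5\le3^{k-2}$. It holds for all primes $p\ge5$ except 7, 17 and 19. Numerically,

$$w(5)\approx(1.450,0.550),\quad w(17)\approx(1.141,1.859),\quad w(19)\approx(0.867,2.133).$$

Extend $w$ to $\mathbb N$ by $w(nn')=w(n)+w(n')$.

For $x,y\ge0$ and $\theta\in[0,1)$, define the integer

$$\langle x,y\rangle_\theta=2^{\lceil x-\theta\rceil}3^{\lfloor y+\theta\rfloor}.$$

Increasing $x$ or $y$ replaces it by a multiple. If $x+y$ is an integer, then

$$\langle x,y\rangle_\theta=2^x3^y\,(3/2)^{\lfloor y+\theta\rfloor-y}.\tag{1}$$

**Proof of Theorem 2.** We construct random monotone maps $\alpha:\mathbb N\to D_3$ and $\beta:\mathbb N\to D_5$. We show that using $\alpha$ with probability $0.96$ and $\beta$ with probability $0.04$ has loss at most $1.01999$ at every $n$. Applying this map to $\mu$ and then using Algorithm A proves the theorem.

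Draw $Y\in(1,3/2]$ with distribution function

$$F(z)=\frac{6(z^2-1)}{3+2z^2},$$

and put $\theta=1-\log_{3/2}Y$. Suppose $x+y$ is an integer, and let $z=(3/2)^{y-\lfloor y\rfloor}$. By (1), the ratio $\langle x,y\rangle_\theta/(2^x3^y)$ is $3/(2z)$ if $Y\le z$, and $1/z$ otherwise. This ratio and its reciprocal have the same expectation:

$$
g(z)=\frac{1+F(z)/2}{z}=z\Big(1-\frac{F(z)}3\Big)=\frac{5z}{3+2z^2}=\frac{c}{\cosh u}.\tag{2}
$$

Here $c=5/(2\sqrt6)<1.020621$ and $u=\ln(z/\sqrt{3/2})$. Write $\Psi(n)=\langle w(n)\rangle_\theta$.

*The map $\alpha$.* Let $\zeta=6$ if $F(Y)\le45/97$, and $\zeta=8$ otherwise. Put $\alpha(n)=\zeta\,\Psi(n/7)$ if $7\mid n$, and $\alpha(n)=\Psi(n)$ otherwise. This map is monotone, since $n\mid n'$, $7\nmid n$ and $7\mid n'$ together imply $n\mid n'/7$.

*The map $\beta$.* If $7\mid n$, first replace one factor 7 by $\zeta'$, where $\zeta'$ is an independent uniform choice from $\{5,10\}$. This step is monotone for the same reason. Write the result as $2^a3^bm$ with $\gcd(m,6)=1$. Independently, let $\xi=1$ with probability $1/3$ and $\xi=0$ otherwise. Define

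$$
\beta(n)=\begin{cases}
2^ac_{b-\xi}&\text{if }m=1,\\
15\cdot2^a3^b&\text{if }m\in\{17,19\},\\
5\cdot2^a3^b\,\langle w(m)-w(5)\rangle_\theta&\text{otherwise.}
\end{cases}
$$

In the last case $w(m)\ge w(5)$. Indeed, $7\mid m$ implies $5\mid m$, so $m$ either has a prime factor outside $\{7,17,19\}$, or has at least two factors from $\{17,19\}$.

Each of the three rules is monotone. The first gives a divisor of $5\cdot2^a3^b$, and the other two give multiples of it. If $m$ is a proper multiple of 17 or 19, the second coordinate of $w(m)-w(5)$ exceeds 1, so the third rule gives a multiple of $15\cdot2^a3^b$. Thus $\beta$ is monotone.

**Case 1: $7\nmid n$ and $m=1$.** Here $\alpha(n)=n$. The pair $(\mathbb E[\beta(n)/n],\mathbb E[n/\beta(n)])$ equals $(1,1)$ for $b=0$, $(11/9,7/5)$ for $b=1$, and $(35/27,1)$ for $b\ge2$. The combined loss is at most $0.96+0.04\cdot1.4=1.016$.

**Case 2: $7\nmid n$ and $m\in\{17,19\}$.** The loss of $\alpha$ is $g(17/12)=102/101$ or $g(19/18)=855/847$. The loss of $\beta$ is at most $19/15$, and at most $17/15$ when $m=17$. The combined loss is below $1.0198$.

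**Case 3: $7\nmid n$ and $m\notin\{1,17,19\}$.** The losses of $\alpha$ and $\beta$ are $g(z)$ and $g(z')$, where $z'$ is $4z/5$ or $6z/5$. The corresponding parameters in (2) satisfy $|u-u'|\ge\ln1.2$ and $|u|,|u'|\le\frac12\ln1.5$. On this range,

$$1/\cosh u\le1/(1+u^2/2)\le1-0.489u^2.$$

Also $0.96u^2+0.04u'^2\ge0.96\cdot0.04\,(u-u')^2$. The combined loss is therefore at most

$$c\,\big(1-0.489\cdot0.0384\cdot(\ln 1.2)^2\big)<1.01999 .$$

**Case 4: $7\mid n$.** The loss of $\beta$ is at most $\frac{15}{14}c<1.1$. For $\alpha$, note that $\mathbb E[\zeta/7]=\mathbb E[7/\zeta]=98/97$.

Let $z$ be the parameter of $n/7$, and put $h=\min(F(z),1-F(z))$. Since $F(Y)$ is uniform, the events $\zeta=6$ and $Y\le z$ have covariance

$$\kappa=\min\big(\tfrac{45}{97},F(z)\big)-\tfrac{45}{97}F(z)\ \ge\ \tfrac{45}{97}h.$$

Expanding the two products gives

$$
\mathbb E\frac{\alpha(n)}n=\frac{98}{97}g(z)-\frac{\kappa}{7z},\qquad 
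\mathbb E\frac n{\alpha(n)}=\frac{98}{97}g(z)-\frac{7z\kappa}{72}.
$$

Both $1/(7z)$ and $7z/72$ are at least $2/21$. By (2), $g(z)^2=1+h(1-h)/6$, so $g(z)\le1+h(1-h)/12$. The loss of $\alpha$ is thus at most

$$98/97+0.0401h-0.084h^2<1.016.$$

The combined loss is below $0.96\cdot1.016+0.04\cdot1.1<1.0194$. ∎

### 2.3 A lower bound on the gap

The next bound is also needed in the analysis of our main algorithm.

**Theorem 3.** *We have $\rho\ge359/356>1.0084$.*

**Proof.** Let $\varphi(z)=120/z+5z$, so that $\varphi(4)=\varphi(6)=50$ and $\varphi(5)=49$. Consider the following network, in which each $\mu_i$ is uniform on the listed set.

| Node | Cost | Successors | Support of $\mu_i$ | Reference value |
|---|---|---|---|---|
| $a$ | $15/T+5T/2$ | none | $\{2,3\}$ | 12.5 |
| $b$ | $24/T+3T$ | none | $\{3\}$ | 17 |
| $c$ | $\varphi(T)$ | none | $\{4,5\}$ | 50 |
| $u$ | $\varphi(T/2)$ | $a,c$ | $\{10,12\}$ | 50 |
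| $v$ | $\varphi(T/3)$ | $a,b,c$ | $\{12,15\}$ | 50 |

For the arcs out of $u$, couple $10$ with $(2,5)$ and $12$ with $(3,4)$. For the arcs out of $v$, couple $12$ with $(2,3,4)$ and $15$ with $(3,3,5)$. So $\mu$ is a fractional solution, and $G(\mu)=178$.

Given a policy, let $e_i$ be the cost of node $i$ minus its reference value. The reference values sum to $179.5$, so it suffices to prove $\sum_i e_i\ge0$. We have:

- $e_a\ge0$ and $e_b\ge0$, and $e_b\ge1$ unless $T_b=3$.
- $e_c,e_u,e_v\ge-1$. These are negative only for $T_c=5$, for $9\le T_u\le11$, and for $13\le T_v\le17$, respectively.

Since $T_b\mid T_v$, it follows that $e_b+e_v\ge0$ unless $T_v=15$.

Suppose $T_c\ne5$. The sum can then be negative only if $T_u\in\{9,10,11\}$ or $T_v=15$. In that case $T_c\le3$ or $T_c\ge9$, so $e_c\ge5$ and the sum is positive.

Suppose $T_c=5$. If $T_a\notin\{2,3,4\}$, then $e_a\ge3$. If $T_a=3$, then $15\mid T_u$ and $e_u\ge3.5$. If $T_a\in\{2,4\}$, then $10\mid T_v$. For $T_v=10$, $T_v=20$ and $T_v\ge30$, the quantity $e_b+e_v$ is at least $8/3$, $7/3$ and $12$, respectively. In every case the sum is nonnegative. ∎

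## 3 An optimal approximation algorithm for the fixed base period model

Fix a rational $\varepsilon\in(0,1/10]$. Constants hidden in $O(\varepsilon)$ are absolute. We construct one map into the divisors of an integer $Q$ and another into its multiples. Each is accurate far from $Q$. Near $Q$ each distorts by a factor that does not depend on $Q$.

**Lemma 4.** *There are an integer $P=P(\varepsilon)\ge36$ and a monotone map $n\mapsto\hat n$ such that $n/(1+\varepsilon)\le\hat n\le n$ and $\hat n$ has no prime factor above $P$.*

**Proof.** The numbers $2^a3^b$ with $a,b\in\mathbb Z$ are dense in the positive reals. Hence there is $B\ge1$ such that for every $z\in[1,6)$ we can choose $s(z)=2^a3^b\in[z/(1+\varepsilon),z]$ with $|a|,|b|\le B$ and $s(1)=1$.

Put $P=6^{2B}$ and $\psi(m)=6^es(m/6^e)$, where $e=\lfloor\log_6m\rfloor$. Then $\psi(1)=1$, and $\psi(m')/\psi(m)$ is an integer whenever $m'\ge Pm$.

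Write $n=n_0m$, where $m$ collects the prime factors above $P$, and set $\hat n=n_0\psi(m)$. When $n$ is replaced by a multiple, $m$ either stays the same or grows by a factor greater than $P$. So the map is monotone and integer-valued. ∎

Throughout the rest of the paper, $C=2P$.

**Lemma 5.** *For every integer $M\geq 1$ there are an integer $Q\ge M$ and a monotone map $\Gamma$ from $\mathbb N$ to the divisors of $Q$ such that*

$$\min(n,Q)/C\le\Gamma(n)\le n\ \text{ for all }n,\qquad \Gamma(n)\ge n/(1+\varepsilon)\ \text{ for }n\le M.$$

**Proof.** Let $Q=(P!)^M$, and choose a chain $1=d_0\mid d_1\mid\dots\mid d_\ell=Q$ whose consecutive ratios are primes. For $v=\hat n$, put $q=\gcd(v,Q)$. Let $r$ be the largest index with $\operatorname{lcm}(q,d_r)\le v$, and define $\Gamma(n)=\operatorname{lcm}(q,d_r)$.

The condition on $r$ can be written as

$$d_r/\gcd(q,d_r)\le v/q.$$

Replacing $v$ by a multiple replaces both $q$ and $v/q$ by multiples, so $r$ cannot decrease. Hence $\Gamma$ is monotone.

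If $n\le M$, then $v\mid Q$, and so $\Gamma(n)=v$. In general, either $r=\ell$ and $\Gamma(n)=Q$, or $P\,\Gamma(n)\ge\operatorname{lcm}(q,d_{r+1})>v\ge n/2$. ∎

Let

$$\sigma=\int_{-1/2}^{1/2}(3/2)^t\,dt=\frac1{\sqrt6\,\ln(3/2)}<1.007 .$$

By Theorem 3, $\sigma<\rho$.

**Lemma 6.** *For every integer $Q\ge1$ there are $M'\ge Q$ and a random monotone map $\Lambda:\mathbb N\to Q\cdot D_3$ such that*

$$\max(n,Q)/C\le\Lambda(n)\le C\max(n,Q)\quad\text{always},$$

*and $\Lambda$ has loss at most $\sigma+O(\varepsilon)$ at every $n\ge M'$.*

**Proof.** We first modify $w$ so that both coordinates grow with $n$. This makes room for a division by $Q$.

Let $w_8$ solve $x+y=2$, $2^x3^y=8$, and let $w_{27}$ solve $x+y=4$, $2^x3^y=27$. All four coordinates are positive. Number the factors 2 of $\hat n$ consecutively and group them into blocks of three, the last of which may be incomplete. Do the same for the factors 3. Put $L=\lceil1/\varepsilon\rceil$, and mark the blocks whose index lies in a uniformly random residue class modulo $L$.

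A factor 2 in a marked block contributes $w_8/3$, and a factor 3 in a marked block contributes $w_{27}/3$. Every other prime factor $p$ of $\hat n$ contributes $w(p)$. The sum $(x,y)$ of all contributions has the following properties.

- It is nondecreasing under divisibility, and $2^x3^y=\hat n$.
- The number $x+y$ is an integer unless a marked block is incomplete. That event has probability at most $2\varepsilon$.
- As $n\to\infty$, both $x$ and $y$ tend to infinity, uniformly in the marking. This is because only finitely many primes occur in $\hat n$.

Independently, draw $\theta$ uniformly from $[0,1)$. Choose $s(\theta)$ within a factor $1+\varepsilon$ of $(3/2)^{1/2-\theta}/Q$, from a fixed finite set of numbers $2^a3^b$ with $a,b\in\mathbb Z$. Write

$$z=s(\theta)\langle x,y\rangle_\theta=2^a3^b.$$

The integers $a$ and $b$ are nondecreasing under divisibility. Since $\langle x,y\rangle_\theta$ is within a factor 6 of $\hat n$, the number $Qz$ is within a factor 9 of $n$.

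Define $\Lambda(n)=Q\,2^{a'}3^{b'}$, where

$$a'=\max\big(0,\min(a,\lfloor\log_2z\rfloor)\big),\qquad b'=\max\big(0,\min(b,\lfloor\log_3z\rfloor)\big).$$

This map is monotone. If $a,b\ge0$, then $\Lambda(n)=Qz$. If $b<0$, then $b'=0$ and $a'=\max(0,\lfloor\log_2z\rfloor)$, and the case $a<0$ is symmetric. Thus $\Lambda(n)$ is always within a factor 3 of $Q\max(1,z)$. It is therefore within a factor $27\le C$ of $\max(n,Q)$.

Choose $M'\ge Q$ so that $a,b\ge0$ for all $n\ge M'$ and all random choices. For such $n$, condition on a marking for which $x+y$ is an integer. By (1), $\Lambda(n)/n$ is within a factor $(1+\varepsilon)^2$ of

$$(3/2)^{1/2-\{y+\theta\}},$$

where braces denote the fractional part. The exponent is uniform on $[-1/2,1/2]$. The loss is thus at most $(1+\varepsilon)^2\sigma+2\varepsilon\cdot27$. ∎

We now fix the scales at which we try to cut. Put $J=\lceil C^2/\varepsilon\rceil$ and $R_0=1$. For $k=1,\dots,J$:

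- let $M_k=\lceil CR_{k-1}/\varepsilon\rceil$;
- obtain $Q_k$ from Lemma 5 with $M=M_k$;
- obtain $M'_k$ from Lemma 6 with $Q=Q_k$;
- let $R_k=\lceil\max(M'_k,CQ_k/\varepsilon)\rceil$.

These numbers are computable from $\varepsilon$ alone.

Let $\mathcal N_k$ be the finite set of distributions on the divisors of $Q_k$ whose probabilities are multiples of $1/r_k$, where $r_k=\lceil Q_k^2/\varepsilon\rceil$. Regard it as an acyclic network with an arc $(\nu,\nu')$ whenever $\nu'\preceq\nu$ and $\nu'\neq\nu$. Assigning to each node $\nu$ the distribution $\nu$ gives its *natural* fractional solution.

Write $j\sqsubseteq i$ if the original network has a path from $i$ to $j$, possibly of length zero.

> **Algorithm C.** Let $t$ be the output of Algorithm B. For each $k=1,\dots,J$, build a policy as follows, and return the cheapest of the $J$ policies.
>
> 1. Call $i$ *short* if $t_i\le Q_k$, and *long* otherwise. For short $i$, put $K'_i=CK_i$ if $t_i>R_{k-1}$, and $K_i'=K_i$ otherwise.
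> 2. Solve $(P_{LP})$ on the short nodes, with coefficients $K'_i,H_i$ and with supports in the divisors of $Q_k$. Call the solution $\mu$ and its value $V$.
> 3. Round the probabilities of each $\mu_i$ down to multiples of $1/r_k$. Put the remaining mass on $1$ to obtain $\mu_i^-\in\mathcal N_k$, and on $Q_k$ to obtain $\mu_i^+\in\mathcal N_k$.
> 4. For every policy $\Phi$ on $\mathcal N_k$ whose values divide $Q_k$, set $T_i=\operatorname{lcm}\{\Phi(\mu_j^-):j\sqsubseteq i\}$ for the short nodes. Keep the cheapest result.
> 5. On the long nodes, find a cheapest policy with values in $Q_k\cdot D_3$, using Lemma 1 after rescaling time.

**Theorem 7.** *For fixed $\varepsilon$, Algorithm C runs in deterministic polynomial time and returns a policy of cost at most $(\rho+O(\varepsilon))Z$.*

**Proof.** Every successor of a short node is short. Step 4 gives a policy on the short nodes whose values divide $Q_k$, and Step 5 gives multiples of $Q_k$. So each of the $J$ vectors is a policy. The number of maps $\Phi$ depends only on $\varepsilon$, and the other steps take polynomial time.

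Let $T^*$ be an optimal policy. Define

$$
E_k=\{i:\ t_i\text{ or }T_i^*\text{ lies in }(R_{k-1},R_k]\},\qquad 
W_k=\sum_{i\in E_k}\big(f_i(t_i)+f_i(T_i^*)\big).
$$

Each node lies in at most two of the sets $E_k$, and $G(t)\le1.02Z$. Hence $\sum_kW_k\le5Z$. Fix $k$ with $C^2W_k\le5\varepsilon Z$. Let $\Gamma$ and $\Lambda$ be the maps for $Q=Q_k$. Let $Z_S$ and $Z_L$ be the costs of $T^*$ on the short and the long nodes.

*Short nodes.* For every short $i$ and every $n$, we claim that

$$
\frac{K_i}{\Gamma(n)}\le(1+\varepsilon)\frac{K_i'}{n}+\eta_i\frac{K_i}{t_i},\qquad 
\eta_i=\begin{cases}\varepsilon&\text{if }t_i\le R_{k-1},\\ C&\text{otherwise.}\end{cases}\tag{3}
$$

In the first case, either $n\le M_k$ and $\Gamma(n)\ge n/(1+\varepsilon)$, or $n>M_k$ and $\Gamma(n)\ge M_k/C\ge t_i/\varepsilon$. In the second case, $\Gamma(n)\ge\min(n,t_i)/C$. This proves (3). Nodes in the second case belong to $E_k$.

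The policy $(\Gamma(T_i^*))$ is feasible in Step 2. By (3) and $\Gamma(n)\le n$,

$$V\le(1+\varepsilon)Z_S+\varepsilon G(t)+2C^2W_k\le Z_S+O(\varepsilon)Z.\tag{4}$$

Step 3 moves a mass of at most $Q/r_k\le\varepsilon/Q$. Consequently $\mu_i^-\preceq\mu_i\preceq\mu_i^+$, and

$$\mathbb E_{\mu_i^-}[1/X]\le(1+\varepsilon)\mathbb E_{\mu_i}[1/X],\qquad \mathbb E_{\mu_i^+}[X]\le(1+\varepsilon)\mathbb E_{\mu_i}[X].$$

Give the node $\nu$ of $\mathcal N_k$ the ordering coefficient $\sum_{i:\mu_i^-=\nu}K'_i$ and the holding coefficient $\sum_{i:\mu_i^+=\nu}H_i$. The natural fractional solution then costs at most $(1+\varepsilon)V$. By the definition of $\rho$, there is a policy $\Phi_0$ on $\mathcal N_k$ with

$$\sum_{i\text{ short}}\Big(\frac{K'_i}{\Phi_0(\mu_i^-)}+H_i\Phi_0(\mu_i^+)\Big)\le(1+\varepsilon)^2\rho V.\tag{5}$$

Step 4 examines $\Phi=\Gamma\circ\Phi_0$. If $j\sqsubseteq i$, then $\mu_j^-\preceq\mu_j\preceq\mu_i\preceq\mu_i^+$. The resulting intervals therefore satisfy

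$$\Phi(\mu_i^-)\mid T_i\mid\Phi(\mu_i^+).$$

By (3), (5) and (4), the short nodes cost at most

$$(1+\varepsilon)^3\rho V+\varepsilon G(t)+CW_k\le\rho Z_S+O(\varepsilon)Z.$$

*Long nodes.* The policy $(\Lambda(T_i^*))$ is feasible in Step 5. There are three cases for a long node $i$.

- If $i\in E_k$, then $T_i^*/C\le\Lambda(T_i^*)\le C\max(T_i^*,t_i)$. The cost is at most $C(f_i(T_i^*)+f_i(t_i))$.
- If $i\notin E_k$ and $T_i^*>R_k$, the expected cost is at most $(\sigma+O(\varepsilon))f_i(T_i^*)$.
- If $i\notin E_k$ and $T_i^*\le R_{k-1}$, then $t_i>R_k$. Hence $T_i^*/\varepsilon\le Q/C\le\Lambda(T_i^*)\le CQ\le\varepsilon t_i$. The cost is at most $\varepsilon(f_i(T_i^*)+f_i(t_i))$.

So the long nodes cost at most $\sigma Z_L+O(\varepsilon)Z$. Since $\sigma<\rho$ and $Z_S+Z_L=Z$, the theorem follows. ∎

The constants depending on $\varepsilon$ are enormous. Algorithm C establishes which ratio is attainable in polynomial time, while Algorithm B is the one to use in practice.

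## 4 A matching hardness result

We use two published results.

A *unique game* is a bipartite multigraph on $U\cup V$ with a permutation $\pi_e$ of $\{1,\dots,L\}$ on each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\ell(u)=\pi_e(\ell(v))$. Khot and Regev [4, Section 3] derive the following from the Unique Games Conjecture. For every $\eta>0$ there is an $L$ such that, for games in which all vertices of $V$ have the same degree, it is NP-hard to distinguish these two cases:

- **Yes:** some labeling satisfies all the edges at each of at least $(1-\eta)|V|$ vertices of $V$.
- **No:** no labeling satisfies more than an $\eta$ fraction of the edges.

For a function $f$ on a finite product probability space, let $\operatorname{Inf}_l(f)$ be its expected variance in coordinate $l$ when the other coordinates are fixed. Let $S_\gamma f$ be its average when each coordinate is independently resampled with probability $\gamma$. Put $I_l(f)=\operatorname{Inf}_l(S_\gamma f)$. The functional $I_l$ is convex. For $f$ with values in $[0,1]$, we have $I_l(f)\le1$ and $\sum_lI_l(f)\le1/\gamma$.

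**Lemma 8** (Mossel [7]). *Let $\lambda$ be a distribution on a finite set $\Omega\times\Omega'$ whose support is a connected bipartite graph, and let $\delta>0$. For every sufficiently small $\gamma>0$ there is $\tau>0$ with the following property, for all $L$. If $f:\Omega^L\to[0,1]$ and $g:\Omega'^L\to[0,1]$ have means at least $\delta$, and $I_l(f),I_l(g)\le\tau$ for all $l$, then $\mathbb E_{\lambda^L}[f(x)g(y)]>0$.*

**Proof.** Connectedness implies that the maximal correlation $r$ of $\lambda$ is less than 1. By [7, Theorem 1.14], there are $c_0,\tau>0$, depending only on $\lambda$ and $\delta$, such that any two $[0,1]$-valued functions with means at least $\delta$ and all influences at most $\tau$ have expected product at least $c_0$. Apply this to $S_\gamma f$ and $S_\gamma g$.

In the Efron–Stein decompositions, components indexed by different sets are uncorrelated, and components indexed by the same set of size $d$ have correlation at most $r^d$ [7, Section 2]. Hence

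$$|\mathbb E[fg]-\mathbb E[S_\gamma f\,S_\gamma g]|\le\sup_d r^d\big(1-(1-\gamma)^{2d}\big),$$

which is less than $c_0$ for small $\gamma$. ∎

**Theorem 9.** *Assume the Unique Games Conjecture. For every $\rho'$ with $1\le\rho'<\rho$, it is NP-hard to approximate $(P_{NS})$ within $\rho'$, even if every path in the network has at most one arc.*

**Proof.** Fix an instance and a fractional solution with $Z>\rho'G(\mu)$. We may take the coefficients rational by increasing them slightly. We may then take $\mu$ rational by solving $(P_{LP})$ on its support. Let $Q$ be a common multiple of all the integers in the supports, and put $S=\sum_i(K_i+QH_i)$. Let $\varepsilon$ be small.

Define

$$\nu_i^-=(1-\varepsilon)\mu_i+\varepsilon\delta_1,\qquad \nu_i^+=(1-\varepsilon)\mu_i+\varepsilon\delta_Q,$$

where $\delta_n$ is the point mass at $n$. Call their supports $\Omega_i^-$ and $\Omega_i^+$.

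For $j\sqsubseteq i$, take a coupling of $\mu_j$ and $\mu_i$ that witnesses $\mu_j\preceq\mu_i$. Mix it with $\delta_1\times\mu_i$ and $\mu_j\times\delta_Q$, using the weights $1-2\varepsilon,\varepsilon,\varepsilon$. The result $\lambda_{ji}$ couples $\nu_j^-$ and $\nu_i^+$. Its support is connected and consists of pairs $(a,b)$ with $a\mid b$.

*Construction.* Given a unique game, create the following nodes for each $v\in V$ and $i\in N$. Probabilities of vectors refer to product measures.

- For each $x\in(\Omega_i^-)^L$, a lower node $(v,i,x)^-$ with ordering coefficient $K_i\nu_i^-(x)/|V|$ and no holding cost.
- For each $y\in(\Omega_i^+)^L$, an upper node $(v,i,y)^+$ with holding coefficient $H_i\nu_i^+(y)/|V|$ and no ordering cost.

Write $(x\circ\pi)_l=x_{\pi(l)}$. For every two edges $e=(u,v)$ and $e'=(u,v')$ at the same vertex $u$, possibly equal, and every $j\sqsubseteq i$, add an arc

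$$(v',i,y\circ\pi_{e'})^+\ \longrightarrow\ (v,j,x\circ\pi_e)^-$$

whenever $x_l\mid y_l$ for all $l$. The network has two levels and polynomial size.

*Yes case.* If all the edges at $v$ are satisfied, give $(v,i,x)^\pm$ the interval $x_{\ell(v)}$. For the other vertices $v$, give the lower nodes the interval 1 and the upper nodes the interval $Q$.

An arc between two nodes of the first kind requires $x_{\ell(u)}\mid y_{\ell(u)}$, which holds. The other arcs are satisfied because all the intervals divide $Q$. The cost is at most $G(\mu)+(\varepsilon+\eta)S$.

*No case.* Take any policy, of cost $Z'$. Apply the map $\Gamma$ of Lemma 5 with $M=\lceil C/\varepsilon\rceil$. Since $1/\Gamma(n)\le(1+\varepsilon)/n+\varepsilon$, we obtain a policy $T$ of cost at most $(1+\varepsilon)Z'+\varepsilon S$. Its values divide an integer $Q'$ that depends only on $\varepsilon$.

For $a\mid Q'$, let $f^\pm_{v,i,a}(x)$ be the indicator that $T$ gives $(v,i,x)^\pm$ the interval $a$. There are at most $q=2|N|Q'$ such functions for each $v$. For $u\in U$, average over the edges at $u$:

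$$F^\pm_{u,i,a}(x)=\mathbb E_{e=(u,v)}\,f^\pm_{v,i,a}(x\circ\pi_e).$$

Draw $u$ with probability proportional to its degree. The other endpoint of a random edge at $u$ is then uniform on $V$. So the cost of $T$ is

$$
\mathbb E_u\sum_{i\in N}\sum_{a\mid Q'}\Big(\frac{K_i}{a}\,\mathbb EF^-_{u,i,a}+H_i\,a\,\mathbb EF^+_{u,i,a}\Big).\tag{6}
$$

Choose $\gamma$ and $\tau$ from Lemma 8 for $\delta=\varepsilon/Q'$ and all the couplings $\lambda_{ji}$. Call $u$ *influential* if $I_l(F^\pm_{u,i,a})>\tau$ for one of its functions and some $l$. Label an influential $u$ with such an $l$.

By convexity, at least a $\tau/2$ fraction of the edges $e=(u,v)$ then satisfy $I_{\pi_e^{-1}(l)}(f^\pm_{v,i,a})\ge\tau/2$. For each $v$, at most $2q/(\gamma\tau)$ coordinates reach this threshold in one of its functions. Label $v$ with one of these coordinates, if there are any, chosen at random. The expected fraction of satisfied edges is at least

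$$\Pr[u\text{ is influential}]\cdot\gamma\tau^2/(4q).$$

We take $\eta\le\min(\varepsilon,\varepsilon\gamma\tau^2/(4q))$. It follows that $u$ is influential with probability at most $\varepsilon$.

Fix a vertex $u$ that is not influential. Call $a$ *common* for $(i,\pm)$ if $\mathbb EF^\pm_{u,i,a}\ge\delta$. For each $(i,\pm)$, the common values have total mass at least $1-\varepsilon$.

Suppose that $j\sqsubseteq i$, that $a$ is common for $(j,-)$, and that $b$ is common for $(i,+)$. Lemma 8 gives $x$ and $y$ with $x_l\mid y_l$ for all $l$ and $F^-_{u,j,a}(x)F^+_{u,i,b}(y)>0$. So an arc runs from a node with interval $b$ to a node with interval $a$, and therefore $a\mid b$.

Let $\tilde T_i$ be the least common multiple of all values that are common for some $(j,-)$ with $j\sqsubseteq i$. Then $\tilde T$ is a policy for the fixed instance. Every value common for $(i,-)$ divides $\tilde T_i$, and $\tilde T_i$ divides every value common for $(i,+)$. The term of $u$ in (6) is thus at least $(1-\varepsilon)G(\tilde T)\ge(1-\varepsilon)Z$. We conclude that

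$$(1+\varepsilon)Z'+\varepsilon S\ge(1-\varepsilon)^2Z.$$

Finally, make every coefficient positive by adding amounts whose total is at most $\varepsilon/Q$. This raises the Yes cost by at most $\varepsilon$, and does not lower the No cost. As $\varepsilon\to0$, the ratio of the two bounds tends to $Z/G(\mu)>\rho'$. ∎

## 5 Extensions

The definition of $\rho$ ranges over infinitely many networks and intervals. The analysis of Algorithm C also reduces it to a finite computation.

**Corollary 10.** *The constant $\rho$ can be computed to any prescribed accuracy.*

**Proof.** Let $\rho_\varepsilon$ be the supremum of $Z/G(\mu)$ over the networks $\mathcal N_1,\dots,\mathcal N_J$, with their natural fractional solutions and arbitrary nonnegative coefficients. Clearly $\max(\sigma,\rho_\varepsilon)\le\rho$.

The proof of Theorem 7 uses the feasibility of $T^*$ only through its images under monotone maps. It therefore applies to any fractional solution $\mu^*$ in place of $T^*$. To see this, let $T_i^*$ have distribution $\mu_i^*$, and take expectations in $W_k$ and in the cost bounds. Theorem 2 gives $G(t)\le1.02\,G(\mu^*)$, and Lemma 1 rounds the image of $\mu^*$ under $\Lambda$.

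In that proof, $\rho$ enters only in (5), where $\rho_\varepsilon$ suffices, and in the comparison with $\sigma$. Zero and irrational coefficients are handled by increasing them slightly. Hence

$$\rho\le\max(\sigma,\rho_\varepsilon)+O(\varepsilon).$$

Now apply Lemma 5 with $M=\lceil CQ_k/\varepsilon\rceil$. It shows that restricting the policies on $\mathcal N_k$ to the divisors of a computable integer changes $\rho_\varepsilon$ by $O(\varepsilon)$. Finitely many policies remain. Maximizing their minimum cost, over all coefficients for which the natural fractional solution costs 1, is a linear program. ∎

It remains open to locate $\rho$ more precisely within $[359/356,\,1.01999]$, and to approach it with an algorithm of practical size.
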